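\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\xM}{\mathcal{M}}
\newcommand{\xR}{\mathcal{R}}
\newcommand{\Var}{\mathcal{V}\m{ar}}
\newcommand{\Val}{\mathcal{V}\m{al}}
\newcommand{\Pos}{\mathcal{P}\m{os}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\ct}[3]{\langle #1,\, #2,\, #3 \rangle}
\newcommand{\inst}[1]{\llbracket #1 \rrbracket}
\newcommand{\CRu}[4]{\Pi #1.\ #2 \to #3~[#4]}
\newcommand{\Rs}{\mathrel{\overset{\sim}{\to}}}
\newcommand{\Rb}{\to^{\m{b}}}
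\newcommand{\Rsyn}{\to^{\m{s}}}
\newcommand{\Rm}{\Rrightarrow}

\title{Commutation of Logically Constrained Rewriting and\\
Equivalence Transformations for Arbitrary Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logically constrained term rewrite systems (LCTRSs) combine first-order
rewriting with built-in data. Their analysis rests on rewriting constrained
terms, where each rule application may be surrounded by equivalence
transformations. Takahata, Sch\"opf, Nishida and Aoto proved that their most
general rewrite steps commute with equivalence for left-linear rules without
values on the left, and left non-left-linear rules open. We remove both
restrictions by matching modulo the constraint. The resulting steps extend
theirs, are defined along any finite sequence of rules and positions, and commute
with equivalence and with subsumption of satisfiable terms. We then treat the full
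rewrite relation of Kop and Nishida. For every LCTRS, a nonempty rewrite sequence
can be replaced by one that uses the same rules and positions and has just one
equivalence transformation at each end. Whether one constrained term rewrites to
another along given rules and positions reduces in polynomial time to a single
$\forall\exists$ sentence of the underlying theory. Finally, among rules with a
satisfiable constraint, we determine exactly those for which syntactic matching
gives commutation, and we exhibit a rule for which no finite system with the same
normal forms restores it.
\end{abstract}

\section{Introduction}

Term rewriting describes computation by the replacement of patterns, whereas
programs also compute with numbers and other primitive data. Logically
constrained term rewrite systems (LCTRSs)~\cite{KN13} accommodate such data by
guarding each rule with a formula over a fixed model. Techniques for
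confluence~\cite{SM23,SMM24}, completion~\cite{WM18} and inductive
theorems~\cite{FKN17} reason about many terms at once, and so they rewrite
\emph{constrained terms} $s~[\varphi]$.

In the original definition, a step on constrained terms has the form
${\Rs} = {\sim}\cdot{\Rb}\cdot{\sim}$. Here the base step $\Rb$ applies a rule,
and $\sim$ replaces a constrained term by any other with the same instances.
Thus there are infinitely many choices between two rule applications. Takahata
et al.~\cite{TSNA25} isolated \emph{most general} steps and proved that they
commute with $\sim$ if the rule is left-linear and has no value in its left-hand
side~\cite[Theorem~8.7]{TSNA25}. Values can be moved into the constraint of the
rule, but two other limitations remain. The first is left-linearity, whose
removal is posed as an open problem in~\cite{TSNA25} and which is also assumed in
the sequel~\cite{ANS26}.

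\begin{example}
\label{ex:lists}
Let $x$ range over lists of integers, built from the term symbols $\m{nil}$ and
$\m{cons}$, and take the rule $\m{f}(x,x) \to \m{c}$, whose two sides have a
further sort $\m{T}$. We have
\[
\m{f}(\m{cons}(y,\m{nil}),\m{cons}(y,\m{nil}))~[y = y]
\;\sim\;
\m{f}(\m{cons}(y,\m{nil}),\m{cons}(z,\m{nil}))~[y \le z \land z \le y].
\]
The rule matches the first term but not the second. The comparison of the two
arguments cannot be moved into the constraint of the rule, because lists do not
belong to the theory.
\end{example}

The second limitation is that most general steps cover single
$\Rs$-steps~\cite[Theorem~5.2]{TSNA25}, but not sequences of them.

\begin{example}
\label{ex:choice}
Consider the following left-linear rules, where $x$ and $y$ stand for integer
values:
\[
\rho_1\colon \m{a} \to \m{g}(y), \qquad
\rho_2\colon \m{g}(x) \to \m{s}(\m{g}(y))~[x > 0 \land y = x-1], \qquad
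\rho_3\colon \m{g}(x) \to \m{b}~[x = 0].
\]
Then $\m{a} \Rs \m{g}(0) \Rs \m{b}$. The most general reduct of $\m{a}$ is
$\m{g}(y)$, with $y$ an arbitrary integer. It has no further step, since no rule
applies to all of its instances. So commutation for most general steps says
nothing about the sequence from $\m{a}$ to $\m{b}$.
\end{example}

In this paper we overcome both limitations. We match only the part of a term that
surrounds its values and logical variables, and turn the remaining comparisons
into constraints. We collect constraints along a whole \emph{trace}, that is, a
sequence of rules and positions, and test them once against the initial
constraint. For first-order LCTRSs over any model, this yields the following
results.
\begin{enumerate}
\item Most general steps along any trace of arbitrary rules commute with
equivalence and with subsumption of satisfiable terms
(Theorem~\ref{thm:commutation}). The theorem of~\cite{TSNA25} is the case of
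equivalence and a single left-linear, left-value-free rule.
\item The original relation satisfies
\[
({\sim}\cdot{\Rb}\cdot{\sim})^n \;=\; {\sim}\cdot(\Rb)^n\cdot{\sim}
\qquad (n \ge 1),
\]
with rules and positions preserved and both remaining equivalences constructed
explicitly (Theorem~\ref{thm:original}). Our step gives the greatest result that
the original relation can reach along a trace. Checking a given trace between two
given constrained terms reduces in polynomial time to one $\forall\exists$
sentence (Theorem~\ref{thm:decision}).
\item With syntactic matching, a rule with a satisfiable constraint commutes with
equivalence exactly when its left-hand side has no value and repeats no variable
that could stand for a term containing one (Theorem~\ref{thm:boundary}).
Example~\ref{ex:lists} cannot be repaired by a finite system with the same normal
forms, and no finitely branching selection of original rewrite sequences covers
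all results in Example~\ref{ex:choice}
(Theorems~\ref{thm:no-transformation} and~\ref{thm:no-strategy}).
\end{enumerate}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:traces} defines the new
steps, and Section~\ref{sec:commutation} proves commutation.
Sections~\ref{sec:original} and~\ref{sec:decision} deal with the original
relation, and Section~\ref{sec:limits} contains the negative results. Earlier
work is discussed in Section~\ref{sec:related}, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of~\cite{TSNA25} and use standard notation for terms,
positions and substitutions~\cite{BN98}. Substitutions preserve sorts and are
composed from left to right, so that $s(\gamma\theta) = (s\gamma)\theta$.

\paragraph{Constraints and Rules.}
Sorts and function symbols are divided into a theory part and a term part, and
each sort has infinitely many variables. The theory part is interpreted in a
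fixed model $\xM$ with nonempty carriers. The elements of $\xM$ are identified
with theory constants, called \emph{values}, which form the set $\Val$. The theory
includes the Booleans with their connectives, and equality on each theory sort. A
\emph{constraint} is a Boolean term built from theory symbols and variables.

Let $U$ be a finite set of variables of theory sorts. A substitution $\theta$ is
\emph{$U$-valued} if $\theta(U) \subseteq \Val$. It is a \emph{$U$-assignment} if,
in addition, its domain is $U$. For a constraint $\varphi$ with
$\Var(\varphi) \subseteq U$, we write $\theta \vDash_U \varphi$ if $\theta$ is
$U$-valued and $\varphi\theta$ is true in $\xM$. Validity of a first-order formula
$F$ in $\xM$ is written $\vDash F$, and $\exists Y$ quantifies all variables in the
set $Y$.

A \emph{rule} $\rho\colon \CRu{Z}{\ell}{r}{\pi}$ consists of terms $\ell,r$ of
equal sort, a constraint $\pi$, and a set $Z$ of variables of theory sorts with
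$(\Var(r)\setminus\Var(\ell)) \cup \Var(\pi) \subseteq Z \subseteq
\Var(\ell,r,\pi)$. In examples, $Z$ is the least such set and the constraint
$\m{true}$ is omitted. The rule is \emph{left-value-free} if no value occurs in
$\ell$. An LCTRS is a set of rules. Calculations are treated as applications of
the rules $f(\vec{x}) \to y~[y = f(\vec{x})]$, as in~\cite{SMM24,TSNA25}.

A \emph{label} is a pair $a = (\rho,p)$ of a rule, taken up to renaming, and a
position. For terms $u,v$, we write $u \to_a v$ if $u|_p = \ell\eta$ and
$v = u[r\eta]_p$ for some $\eta \vDash_Z \pi$. This relation is closed under
substitutions. A \emph{trace} is a nonempty sequence $w = a_1\cdots a_n$ of labels,
and $\to_w$ is the composition of $\to_{a_1},\dots,\to_{a_n}$. If $u \to_w v$, then
$v$ is a \emph{$w$-reduct} of $u$. The set of $w$-reducts of members of a set $T$ is
$\post_w(T)$.

\paragraph{Constrained Terms and Their Equivalence.}
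A \emph{constrained term} is a triple $A = \ct{U}{s}{\varphi}$ of a finite set $U$
of variables of theory sorts, called \emph{logical}, a term $s$, and a constraint
$\varphi$ with $\Var(\varphi) \subseteq U$. Its set of \emph{instances} is
\[
\inst{A} = \{\, s\theta \mid \theta \vDash_U \varphi \,\}.
\]
We call $A$ \emph{satisfiable} if $\inst{A} \neq \varnothing$. We write
$A \sqsubseteq B$ (\emph{subsumption}) if $\inst{A} \subseteq \inst{B}$, and
$A \sim B$ (\emph{equivalence}) if $\inst{A} = \inst{B}$. Renaming the variables of
a triple preserves its instances.

This notation covers both kinds of constrained terms in~\cite{TSNA25}. The triple
stands for the existentially constrained term
$\Pi (U \cap \Var(s)).\ s~[\exists \vec{x}.\ \varphi]$, where
$\{\vec{x}\} = \Var(\varphi)\setminus\Var(s)$, and for the non-quantified term
$\Pi (U \cap \Var(s,\varphi)).\ s~[\varphi]$. Every term of either kind arises in
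this way, and the notions of subsumption and equivalence agree. Members of $U$
outside $\Var(s,\varphi)$ play no role. A term $s~[\varphi]$ in the sense
of~\cite{KN13} is the triple $\ct{\Var(\varphi)}{s}{\varphi}$.

\paragraph{Rewriting Constrained Terms.}
Let $A = \ct{U}{s}{\varphi}$ be satisfiable, and let $a = (\rho,p)$ with
$\rho\colon \CRu{Z}{\ell}{r}{\pi}$. There is a \emph{base step}
$A \Rb_a \ct{U}{s[r\sigma]_p}{\varphi}$ if
\[
s|_p = \ell\sigma, \qquad
\sigma(Z) \subseteq \Val \cup (U \cap \Var(s,\varphi)), \qquad
\vDash \varphi \Rightarrow \pi\sigma .
\]
The \emph{original relation} is ${\Rs_a} = {\sim}\cdot{\Rb_a}\cdot{\sim}$. Both
relations are extended to traces by composition. We allow $p$ to be a variable
position, which matters only in the degenerate case that $\ell$ is a variable.

Now let $\rho$ be renamed apart from $U \cup \Var(s)$, and put
$Y = Z \setminus \Var(\ell)$. There is a \emph{syntactic step}
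$A \Rsyn_a \ct{U \cup Y}{s[r\gamma]_p}{\varphi \land \pi\gamma}$ if $\gamma$ has
domain $\Var(\ell)$ and
\[
s|_p = \ell\gamma, \qquad
\gamma(Z \cap \Var(\ell)) \subseteq \Val \cup U, \qquad
\vDash \varphi \Rightarrow \exists Y.\ \pi\gamma .
\]
For left-linear rules this is the most general step
of~\cite[Definition~3.5]{TSNA25}. The premise $\exists\vec{x}.\ \varphi$ used there
can be replaced by $\varphi$, because no variable of $\vec{x}$ occurs in
$\pi\gamma$. We read the definition for arbitrary rules. A subscript $\rho$ or
$\xR$ denotes the union over all labels with the indicated rules.

\section{Most General Rewriting along Traces}
\label{sec:traces}

In this section we define the new steps and relate them to rewriting of
instances. We first separate a term into the part that a constraint can influence
and the part that it cannot.

\begin{definition}[Skeletons and Equality Constraints]
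The elements of $\Val \cup U$ are called \emph{$U$-atoms}. The \emph{skeleton}
$\sk_U(s)$ is obtained from $s$ by replacing each occurrence of a $U$-atom of sort
$\tau$ by a new constant $\Box_\tau$. We write $\sk$ for $\sk_\varnothing$. If
$\sk_U(s) = \sk_U(t)$, then $E_U(s,t)$ is the conjunction of the equations
$s|_q = t|_q$, where $q$ ranges over the positions at which $s$ and $t$ carry
different $U$-atoms. An empty conjunction is true and is dropped from larger
conjunctions.
\end{definition}

\begin{lemma}
\label{lem:skeleton}
Let $\theta$ be $U$-valued.
\begin{enumerate}
\item $\sk(s\theta)$ is a substitution instance of $\sk_U(s)$. The two are equal
if $\theta$ is a $U$-assignment.
\item If $\sk_U(s) = \sk_U(t)$, then $s\theta = t\theta$ iff
$\theta \vDash_U E_U(s,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The substitution $\theta$ sends $U$-atoms to values. Hence $\sk(s\theta)$
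arises from $\sk_U(s)$ by replacing each variable $x \notin U$ by
$\sk(\theta(x))$, which is $x$ if $\theta$ is a $U$-assignment.
(2) The terms $s$ and $t$ arise by filling one context with $U$-atoms. So
$s\theta = t\theta$ iff corresponding atoms are sent to the same value, and two
values are identical iff they are equal in $\xM$.
\end{proof}

\begin{definition}[Pre-Matches and Successors]
\label{def:prematch}
Let $A = \ct{U}{s}{\varphi}$ and $a = (\rho,p)$, where
$\rho\colon \CRu{Z}{\ell}{r}{\pi}$ is renamed apart from $U \cup \Var(s)$. For
$x \in \Var(\ell)$, let $o_x$ be the leftmost position of $x$ in $\ell$. A
substitution $\gamma$ with domain $\Var(\ell)$ is a \emph{pre-match} if
$p \in \Pos(s)$ and
\begin{enumerate}
\item $po_x \in \Pos(s)$ and $\gamma(x) = s|_{po_x}$ for all $x \in \Var(\ell)$,
\item $\sk_U(s|_p) = \sk_U(\ell\gamma)$, and
\item $\gamma(x)$ is a $U$-atom for all $x \in Z \cap \Var(\ell)$.
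\end{enumerate}
There is at most one pre-match. If it exists, the \emph{successor} of $A$ for $a$
is
\[
\ct{U \cup (Z \setminus \Var(\ell))}{s[r\gamma]_p}
{\varphi \land E_U(s|_p,\ell\gamma) \land \pi\gamma}.
\]
\end{definition}

The successor is a constrained term, by condition~(3) and
$\Var(\pi) \subseteq Z$. Its computation involves no reasoning in $\xM$. The
conjunct $E_U(s|_p,\ell\gamma)$ accounts both for values in $\ell$ and for
repeated variables.

\begin{definition}[Runs and Most General Steps along Traces]
\label{def:step}
Let $A = A_0$ be a constrained term and $w = a_1 \cdots a_n$ a trace whose rules
are renamed apart from each other and from all variables of $A$. The \emph{run} of
$A$ along $w$, if it exists, is the sequence $A_i = \ct{U_i}{s_i}{\varphi_i}$
$(0 \le i \le n)$ in which $A_i$ is the successor of $A_{i-1}$ for $a_i$. We have
a \emph{most general step} $A \Rm_w A_n$ if $A$ is satisfiable, the run exists,
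and
\begin{equation}
\label{eq:total}
\vDash \varphi_0 \Rightarrow \exists (U_n \setminus U_0).\ \varphi_n .
\end{equation}
\end{definition}

We keep this notation for runs throughout. Every variable introduced by a run is
fresh and logical, so that
\begin{equation}
\label{eq:vars}
\Var(s_i) \setminus U_i \subseteq \Var(s_0) \setminus U_n
\qquad (0 \le i \le n).
\end{equation}
Unlike the earlier relations, $\Rm_w$ is not defined as a composition.
Condition~\eqref{eq:total} allows a later rule to restrict the values chosen by an
earlier one.

\begin{example}
For the second term of Example~\ref{ex:lists}, the pre-match at the root is
$\{x \mapsto \m{cons}(y,\m{nil})\}$ and the equality constraint is $z = y$. As
$y \le z \land z \le y$ implies $z = y$, there is a most general step to $\m{c}$.
In Example~\ref{ex:choice}, the run of $\m{a}$ along
$(\rho_1,\varepsilon)(\rho_3,\varepsilon)$ has the terms $\m{a}$, $\m{g}(y)$ and
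$\m{b}$. Condition~\eqref{eq:total} amounts to $\exists y.\ y = 0$, so there is a
most general step from $\m{a}$ to $\m{b}$ along this trace.
\end{example}

We check that the new steps extend the syntactic ones.

\begin{definition}[Value-Blind Rules]
A sort is \emph{value-free} if no term of that sort contains a value. A rule is
\emph{value-blind} if it is left-value-free and every variable with more than one
occurrence in its left-hand side has a value-free sort.
\end{definition}

\begin{lemma}[Conservativity]
\label{lem:conservative}
For every label $a = (\rho,p)$ we have ${\Rsyn_a} \subseteq {\Rm_a}$. Equality
holds if $\rho$ is value-blind, in particular if it is left-linear and
left-value-free.
\end{lemma}

\begin{proof}
The substitution $\gamma$ of a syntactic step is a pre-match with
$s|_p = \ell\gamma$. For such a pre-match, $E_U(s|_p,\ell\gamma)$ is empty, so the
two definitions give the same reduct and equivalent validity conditions.

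Let $\rho$ be value-blind and $\gamma$ any pre-match. It remains to show
$s|_p = \ell\gamma$. Let $q$ be the position of a $U$-atom in $\ell\gamma$. As
$\ell$ has no values, $q$ lies at or below an occurrence of a variable $x$ in
$\ell$. Replacing that atom in $\gamma(x)$ by a value shows that the sort of $x$
is not value-free. Hence this occurrence is the only one, and $s|_p$ and
$\ell\gamma$ agree at $q$ by Definition~\ref{def:prematch}(1). Having the same
skeleton and the same atoms, the two terms are equal.
\end{proof}

The next lemma shows that a run describes all reductions of instances along its
trace.

\begin{lemma}[Lifting]
\label{lem:lifting}
Let $A = \ct{U_0}{s_0}{\varphi_0}$, and let $w$ be a trace of length $n$.
\begin{enumerate}
\item Suppose that the run of $A$ along $w$ exists and
$\theta \vDash_{U_0} \varphi_0$. Then $s_0\theta \to_w v$ iff $v = s_n\theta'$ for
some $\theta' \vDash_{U_n} \varphi_n$ that agrees with $\theta$ outside
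$U_n \setminus U_0$. If $\theta$ is a $U_0$-assignment, any such $\theta'$ is a
$U_n$-assignment.
\item If $s_0\alpha$ has a $w$-reduct for some $U_0$-assignment
$\alpha \vDash_{U_0} \varphi_0$, then the run exists.
\end{enumerate}
\end{lemma}

\begin{proof}
The last sentence of~(1) is immediate. For the rest, we begin with a single label
$a = (\rho,p)$, where $\rho\colon \CRu{Z}{\ell}{r}{\pi}$. Note that
$U_1 \setminus U_0 = Z \setminus \Var(\ell) = \Var(r,\pi) \setminus \Var(\ell)$,
and that these variables occur neither in $s_0$ nor in $\varphi_0$.

(1) Let $\gamma$ be the pre-match. Given $\theta'$ as in the statement, put
$\eta = \gamma\theta'$. Then $\eta \vDash_Z \pi$, and
$\ell\eta = s_0|_p\theta'$ by Lemma~\ref{lem:skeleton}(2). Hence
$s_0\theta = s_0\theta' \to_a (s_0\theta')[r\eta]_p = s_1\theta'$.

Conversely, let $(s_0\theta)|_p = \ell\eta$ and $v = (s_0\theta)[r\eta]_p$ with
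$\eta \vDash_Z \pi$. Comparing the subterms at $po_x$ gives
$\eta(x) = \gamma(x)\theta$ for all $x \in \Var(\ell)$. Let $\theta'$ agree with
$\eta$ on $U_1 \setminus U_0$ and with $\theta$ elsewhere. Then $\gamma\theta'$
and $\eta$ agree on all variables of $\rho$. Consequently $v = s_1\theta'$, the
constraint $\pi\gamma\theta'$ is true, and $\ell\gamma\theta' = s_0|_p\theta'$. By
Lemma~\ref{lem:skeleton}(2), $\theta' \vDash_{U_1} \varphi_1$.

(2) Let $(s_0\alpha)|_p = \ell\eta$ with $\eta \vDash_Z \pi$. The terms $s_0$ and
$s_0\alpha$ have the same positions, with the same sorts. So
Definition~\ref{def:prematch}(1) defines a substitution $\gamma$, and
$\gamma(x)\alpha = \eta(x)$ for all $x \in \Var(\ell)$. Thus
$\ell\gamma\alpha = s_0|_p\alpha$, and Lemma~\ref{lem:skeleton}(1) yields
condition~(2) of that definition. For $x \in Z \cap \Var(\ell)$, the term
$\gamma(x)\alpha$ is a value, so $\gamma(x)$ is a $U_0$-atom. Hence $\gamma$ is a
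pre-match.

For a longer trace $w = w'a$ we use induction. Statement~(1) follows by composing
the statements for $w'$ and for $a$. For~(2), let
$s_0\alpha \to_{w'} u \to_a v$. The run along $w'$ exists by induction, and~(1)
gives $u = s_{n-1}\beta$ for a $U_{n-1}$-assignment $\beta$ satisfying
$\varphi_{n-1}$. The case of a single label now applies to $A_{n-1}$.
\end{proof}

\section{Commutation of Rewriting and Equivalence for Arbitrary Rules}
\label{sec:commutation}

We now show that both the existence and the result of a most general step are
determined by the set of instances.

\begin{theorem}[Exactness of Most General Steps]
\label{thm:exact}
Let $A$ be a satisfiable constrained term and $w$ a trace of length $n$.
\begin{enumerate}
\item If the run of $A$ along $w$ exists, then $\inst{A_n} = \post_w(\inst{A})$.
\item $A$ has a most general step along $w$ iff every instance of $A$ has a
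$w$-reduct.
\end{enumerate}
In particular, the result of a most general step is satisfiable, and up to
equivalence it does not depend on the choice of fresh variables.
\end{theorem}

\begin{proof}
(1) Lemma~\ref{lem:lifting}(1) gives $\post_w(\inst{A}) \subseteq \inst{A_n}$. If
$\theta \vDash_{U_n} \varphi_n$, then $\theta \vDash_{U_0} \varphi_0$, and the
same lemma with $\theta' = \theta$ gives $s_0\theta \to_w s_n\theta$. This proves
the other inclusion.

(2) If~\eqref{eq:total} holds, then every $\theta \vDash_{U_0} \varphi_0$ can be
changed on $U_n \setminus U_0$ so as to satisfy $\varphi_n$. Thus $s_0\theta$ has a
$w$-reduct by Lemma~\ref{lem:lifting}(1). Conversely, suppose that every instance
has a $w$-reduct. Some $U_0$-assignment satisfies $\varphi_0$, so the run exists
by Lemma~\ref{lem:lifting}(2). By Lemma~\ref{lem:lifting}(1), every such
assignment extends to one satisfying $\varphi_n$, which is~\eqref{eq:total}.
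\end{proof}

Our first main result follows.

\begin{theorem}[Commutation for Arbitrary Rules and Traces]
\label{thm:commutation}
Let $w$ be a trace of arbitrary rules, and let $A,B$ be satisfiable constrained
terms with $A \Rm_w A'$.
\begin{enumerate}
\item If $B \sqsubseteq A$, then $B \Rm_w B' \sqsubseteq A'$ for some $B'$.
\item If $B \sim A$, then $B \Rm_w B' \sim A'$ for some $B'$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases, every instance of $B$ is an instance of $A$ and so has a
$w$-reduct. By Theorem~\ref{thm:exact}, there is a step $B \Rm_w B'$, and we have
$\inst{B'} = \post_w(\inst{B})$ and $\inst{A'} = \post_w(\inst{A})$. The claims
follow because $\post_w$ is monotone.
\end{proof}

By Lemma~\ref{lem:conservative}, part~(2) contains
\cite[Theorem~8.7]{TSNA25}. Applying it repeatedly moves all equivalences to the
end of a sequence.

\begin{corollary}[Postponement]
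\label{cor:postponement}
For all traces $w_1,\dots,w_k$,
\[
{\sim}\cdot{\Rm_{w_1}}\cdot{\sim}\;\cdots\;{\sim}\cdot{\Rm_{w_k}}\cdot{\sim}
\;=\; {\Rm_{w_1}}\cdots{\Rm_{w_k}}\cdot{\sim}.
\]
\end{corollary}

The partial steps of~\cite{ANS26} ask only that the resulting constraint be
satisfiable. Their counterpart for arbitrary rules and traces also commutes with
equivalence.

\begin{proposition}[Commutation for Partial Steps]
Let $A \sim B$. If the run of $A$ along $w$ exists and ends in a satisfiable term
$A_n$, then the run of $B$ along $w$ exists and ends in a term equivalent to
$A_n$.
\end{proposition}

\begin{proof}
Let $B = \ct{V}{t}{\psi}$. Restrict a $U_n$-assignment satisfying $\varphi_n$ to a
$U_0$-assignment $\alpha$. Then $s_0\alpha$ has a $w$-reduct by
Lemma~\ref{lem:lifting}(1). Write $s_0\alpha = t\theta$ with
$\theta \vDash_V \psi$, put $\delta = \theta|_V$, and write
$t\delta = s_0\theta'$ with $\theta' \vDash_{U_0} \varphi_0$. From
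$s_0\alpha = t\delta\theta = s_0\theta'\theta$ we see that $\alpha$ and $\theta'$
agree on $U_0 \cap \Var(s_0)$. So $t\delta = s_0\alpha\theta'$, and this term has
a $w$-reduct by closure under substitutions. Lemma~\ref{lem:lifting}(2) gives the
run of $B$, and Theorem~\ref{thm:exact}(1) gives the equivalence.
\end{proof}

\section{Eliminating Equivalence Transformations from the Original Relation}
\label{sec:original}

This section treats all $\Rs$-sequences, including those whose steps are not most
general. To specify a particular result $B$, we attach it to the end of the run.

\begin{definition}[Aligned Targets]
\label{def:aligned}
Consider a run $A_0,\dots,A_n$. A constrained term $B = \ct{V}{t}{\psi}$ is
\emph{aligned} with it if $V \cap (U_n \cup \Var(s_0)) = \varnothing$ and
$\sk_V(t) = \sk_{U_n}(s_n)$. In that case we put
\[
W = U_n \cup V, \qquad \chi = \varphi_n \land \psi \land E_W(s_n,t).
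\]
\end{definition}

A constrained term has an aligned renaming iff its skeleton is a variant of
$\sk_{U_n}(s_n)$. If $B$ is aligned, then
$\Var(t) \setminus V = \Var(s_n) \setminus U_n$, and~\eqref{eq:vars} yields
\begin{equation}
\label{eq:apart}
\Var(s_i) \cap W \subseteq U_i \quad (0 \le i \le n), \qquad
\Var(t) \cap W \subseteq V .
\end{equation}
In particular $\sk_W(s_n) = \sk_W(t)$, so $\chi$ is well defined. We can now state
our second main result.

\begin{theorem}[Characterization of the Original Relation]
\label{thm:original}
Let $A$ be a satisfiable constrained term, $B$ a constrained term, and $w$ a trace
of $n$ arbitrary rules with positions. The following are equivalent.
\begin{enumerate}
\item $A \Rs_w B$.
\item Every instance of $A$ has a $w$-reduct in $\inst{B}$, and every instance of
$B$ is a $w$-reduct of an instance of $A$.
\item The run of $A$ along $w$ exists, and $B$ has an aligned renaming
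$\ct{V}{t}{\psi}$ for which
\[
\textup{(a)}\ \ \vDash \varphi_0 \Rightarrow \exists (W \setminus U_0).\ \chi
\qquad\text{and}\qquad
\textup{(b)}\ \ \vDash \psi \Rightarrow \exists U_n.\ \chi .
\]
\item $A \sim C_0 \Rb_w C_n \sim B$ for some constrained terms $C_0$ and $C_n$.
\end{enumerate}
If these hold, then \textup{(a)} and \textup{(b)} hold for every aligned renaming
of $B$.
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2). Consider a base step
$\ct{U}{s}{\varphi} \Rb_a \ct{U}{s[r\sigma]_p}{\varphi}$. For every
$\theta \vDash_U \varphi$ we have $\sigma\theta \vDash_Z \pi$, and hence
$s\theta \to_a (s[r\sigma]_p)\theta$. This proves both halves of~(2) for a base
step. Both halves are invariant under equivalence and are preserved when traces
are concatenated.

(2)$\Rightarrow$(3). Let $B = \ct{V}{t}{\psi}$. Choose a $U_0$-assignment $\alpha$
satisfying $\varphi_0$ and a $w$-reduct $v \in \inst{B}$ of $s_0\alpha$. By
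Lemma~\ref{lem:lifting}, the run exists and $v = s_n\beta$ for a $U_n$-assignment
$\beta$. Lemma~\ref{lem:skeleton}(1) shows that $\sk_{U_n}(s_n) = \sk(v)$ is a
substitution instance of $\sk_V(t)$. Since $B$ is satisfiable, some
$V$-assignment $\delta$ satisfies $\psi$. We have
$t\delta \in \post_w(\inst{A}) = \inst{A_n}$, so $\sk_V(t) = \sk(t\delta)$ is a
substitution instance of $\sk_{U_n}(s_n)$. Terms that are instances of each other
are variants. Thus $B$ has an aligned renaming, and we replace $B$ by any such
renaming.

For~(a), let $\alpha$ be any $U_0$-assignment satisfying $\varphi_0$. By~(2) and
Lemma~\ref{lem:lifting}(1), it extends to a $U_n$-assignment $\beta$ satisfying
$\varphi_n$ such that $s_n\beta = t\theta$ for some $\theta \vDash_V \psi$. At each
position $q$ of a constant $\Box_\tau$ in the common skeleton, $s_n|_q$ is a
$U_n$-atom, $t|_q$ is a $V$-atom, and $s_n|_q\beta = t|_q\theta$. Since $U_n$ and
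$V$ are disjoint, $\beta \cup \theta|_V$ is a $W$-assignment. It extends $\alpha$
and satisfies $\chi$.

For~(b), let $\delta$ be any $V$-assignment satisfying $\psi$. As above,
$t\delta = s_n\theta$ for some $\theta \vDash_{U_n} \varphi_n$. The same comparison
of atoms shows that $\delta \cup \theta|_{U_n}$ satisfies $\chi$.

(3)$\Rightarrow$(4). By~(a), $\chi$ is satisfiable. For $W$-atoms $b,c$ of equal
sort, write $b \equiv c$ if $\vDash \chi \Rightarrow b = c$. This is an
equivalence relation, and each class contains at most one value. Choose a
representative of each class, taking the value if there is one. Let $\mu$ send
each variable in $W$ to its representative and fix all other variables. Then
\begin{enumerate}
\item[(i)] $b \equiv c$ implies $b\mu = c\mu$, and
\item[(ii)] $\theta \vDash_W \chi$ implies $\mu\theta = \theta$.
\end{enumerate}
Put $\chi^+ = \chi \land \bigwedge_{x \in W} (x = x)$, so that
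$\Var(\chi^+) = W$, and define
\[
C_i = \ct{W}{s_i\mu}{\chi^+} \qquad (0 \le i \le n).
\]

We claim that $C_{i-1} \Rb_{a_i} C_i$. Let $a_i = (\rho,p)$ with
$\rho\colon \CRu{Z}{\ell}{r}{\pi}$, let $\gamma$ be the pre-match used in the run,
and put $\sigma = \gamma\mu$. The terms $s_{i-1}|_p$ and $\ell\gamma$ differ only
at atoms, and each pair of differing atoms is equated by a conjunct of $\chi$.
So~(i) gives $(s_{i-1}\mu)|_p = \ell\sigma$. From
$\gamma(Z) \subseteq \Val \cup U_i$ we get $\sigma(Z) \subseteq \Val \cup W$. If
$\theta \vDash_W \chi$, then $\pi\sigma\theta = \pi\gamma\theta$ by~(ii), and this
is true because $\pi\gamma$ is a conjunct of $\chi$. Hence
$\vDash \chi^+ \Rightarrow \pi\sigma$. Finally,
$(s_{i-1}\mu)[r\sigma]_p = s_i\mu$, which proves the claim.

It remains to establish the two equivalences. By~(ii) and
Lemma~\ref{lem:skeleton}(2),
\[
\inst{C_0} = \{\, s_0\theta \mid \theta \vDash_W \chi \,\}, \qquad
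\inst{C_n} = \{\, s_n\theta \mid \theta \vDash_W \chi \,\}
           = \{\, t\theta \mid \theta \vDash_W \chi \,\}.
\]
As $\chi$ implies $\varphi_0$ and $\psi$, we have $C_0 \sqsubseteq A$ and
$C_n \sqsubseteq B$. By~(a), any $\theta \vDash_{U_0} \varphi_0$ can be changed on
$W \setminus U_0$ so as to satisfy $\chi$. By~\eqref{eq:apart} this leaves
$s_0\theta$ unchanged, and so $A \sqsubseteq C_0$. Likewise, by~(b), any
$\theta \vDash_V \psi$ can be changed on $U_n$ so as to satisfy $\chi$, leaving
$t\theta$ unchanged. So $B \sqsubseteq C_n$.

(4)$\Rightarrow$(1) holds because $\sim$ is reflexive.
\end{proof}

The logical variables of each $C_i$ are exactly the variables of its constraint.
Hence the theorem also holds within the formalism of terms $s~[\varphi]$ without
$\Pi$-notation.

\begin{remark}
The equivalence of~\cite{SMM24} is finer than $\sim$: it compares only the
instances obtained by assignments, and so preserves the names of non-logical
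variables. Conditions~(1) and~(4) remain equivalent for it. Indeed, (1) for the
finer equivalence implies~(1) for $\sim$. The argument for (1)$\Rightarrow$(2),
restricted to assignments, also gives $s_0\alpha \to_w t\delta$ for some
assignments $\alpha$ and $\delta$ satisfying $\varphi_0$ and $\psi$. The skeletons
of $s_n$ and $t$ are then equal, so $B$ can be aligned by renaming $V$ alone. The
proofs of $A \sim C_0$ and $C_n \sim B$ apply to assignments without change.
\end{remark}

The first consequence justifies calling our steps most general.

\begin{corollary}[Greatest Reducts]
\label{cor:greatest}
For every trace $w$ we have
${\Rm_w} \subseteq {\Rs_w} \subseteq {\Rm_w}\cdot{\sqsupseteq}$.
\end{corollary}

\begin{proof}
Only satisfiable terms have steps. By Theorem~\ref{thm:exact}, a most general step
satisfies Theorem~\ref{thm:original}(2). Conversely, that condition implies that
$A \Rm_w A'$ for some $A'$ with
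$\inst{B} \subseteq \post_w(\inst{A}) = \inst{A'}$.
\end{proof}

Call a rule \emph{functional} if it gives each term at most one reduct at each
position. Calculation rules are functional, as are all rules with
$\Var(r) \subseteq \Var(\ell)$. For such rules, nothing is lost by proceeding one
label at a time.

\begin{corollary}[Functional Rules]
If all rules in $w = a_1 \cdots a_n$ are functional, then
${\Rs_w} = {\Rm_{a_1}} \cdots {\Rm_{a_n}} \cdot {\sim}$.
\end{corollary}

\begin{proof}
For a label $a$ with a functional rule, Theorem~\ref{thm:original}(2) says that
every instance of $A$ has an $a$-reduct and that $\inst{B} = \post_a(\inst{A})$.
Hence ${\Rs_a} = {\Rm_a}\cdot{\sim}$ by Theorem~\ref{thm:exact}. Now apply
Corollary~\ref{cor:postponement}.
\end{proof}

Non-left-linear rules are useful even in the analysis of left-linear systems.
Confluence criteria ask whether a constrained equation, that is, a constrained
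term with a fresh binary root symbol $\approx$, rewrites to a \emph{trivial} one,
all of whose instances have identical sides~\cite{SM23,SMM24}. The trivial
equation need not be guessed.

\begin{corollary}[Reaching Trivial Equations]
\label{cor:trivial}
Let $A$ be a satisfiable constrained equation, $w$ a trace with no root position,
and $e$ the label $((x \approx x) \to (x \approx x),\, \varepsilon)$. Then
$A \Rs_w B$ for some trivial $B$ iff $A$ has a most general step along $we$.
\end{corollary}

\begin{proof}
The $we$-reducts of an equation are its $w$-reducts with identical sides. If
$A \Rs_w B$ with $B$ trivial, then every instance of $A$ has such a reduct, and
Theorem~\ref{thm:exact}(2) applies. If $A \Rm_{we} B$, then by
Theorem~\ref{thm:exact} the equation $B$ is trivial and satisfies
Theorem~\ref{thm:original}(2) for $w$.
\end{proof}

\begin{example}
Take the rule $\m{h}(x) \to \m{g}(z)~[z > x]$ and the equation
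$\m{h}(x_1) \approx \m{h}(x_2)~[x_1 < x_2]$. One syntactic step on each side gives
$\m{g}(z_1) \approx \m{g}(z_2)~[x_1 < x_2 \land z_1 > x_1 \land z_2 > x_2]$, which
is not trivial. The test of Corollary~\ref{cor:trivial} is the valid formula
\[
x_1 < x_2 \Rightarrow \exists z_1,z_2.\ (z_1 > x_1 \land z_2 > x_2 \land z_2 = z_1).
\]
So the original relation does reach a trivial equation in two steps.
\end{example}

\section{Deciding Rewrite Sequences of the Original Relation}
\label{sec:decision}

Theorem~\ref{thm:original}(3) involves no search for intermediate terms. We now
determine its cost. Let $\forall\exists(\xM)$ be the problem of deciding whether a
sentence $\forall\vec{x}\,\exists\vec{y}.\ \varphi$, with $\varphi$ a constraint,
holds in $\xM$. By linear integer arithmetic we mean the integers, written in
binary, with addition, subtraction and comparisons, together with the Booleans.
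Haase~\cite[Theorem~1]{H14} proved that the $\exists^*\forall^*$ fragment of
Presburger arithmetic is NEXP-complete. With the usual encodings of integers and
Booleans, $\forall\exists(\xM)$ is therefore coNEXP-complete for this model.

\begin{theorem}[Complexity of the Original Relation]
\label{thm:decision}
Assume, for the lower bounds, that the signature has a term symbol
$\m{k}\colon \m{Bool} \to \m{Bool}$.
\begin{enumerate}
\item Deciding $A \Rs_w B$, given $A$, $B$ and $w$ with its rules written out, is
polynomial-time many-one equivalent to $\forall\exists(\xM)$.
\item Given a finite set $\xR$ of rules, constrained terms $A,B$ and a number $n$
in unary, consider whether $A \Rs_w B$ for some trace $w$ over $\xR$ of length at
most $n$. This problem is decidable iff $\forall\exists(\xM)$ is. For linear
integer arithmetic it is coNEXP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
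(1) The terms of a run can be exponentially large, so we store them as directed
acyclic graphs. For a label with position $p$ and sides $\ell,r$, we copy the path
to $p$ and build $\ell\gamma$ and $r\gamma$ with pointers to existing nodes. This
adds at most $|p| + |\ell| + |r|$ nodes. Given two nodes, consider the pairs of
nodes reached by following the same position from both. There are at most
quadratically many, and a graph search finds them. They determine whether the two
skeletons are equal, whether they are variants and by which renaming, and which
distinct equations occur in the equality constraint.

So in polynomial time we can compute the run, an aligned renaming of $B$, and
$\chi$ without repeated equations. If the run or the renaming does not exist, we
output a false sentence. Otherwise, by Theorem~\ref{thm:original}, $A \Rs_w B$
holds iff $\varphi_0$ is satisfiable and (a) and~(b) hold. These are three
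$\forall\exists$ sentences. After renaming their variables apart, their conjunction
is again such a sentence.

Conversely, take a sentence $\forall\vec{x}\,\exists\vec{y}.\ \varphi$. Let $t$ be
the Boolean term $\bigwedge_i (x_i = x_i)$, and put
\[
A = \ct{\{\vec{x}\}}{\m{k}(t)}{\m{true}}, \qquad
B = \ct{\{\vec{x},\vec{y}\}}{t}{\varphi}, \qquad
a = (\m{k}(z) \to z,\ \varepsilon).
\]
Every instance of $B$ is an $a$-reduct of an instance of $A$. For an assignment
$\alpha$ to $\vec{x}$, the only $a$-reduct of $\m{k}(t\alpha)$ is $t\alpha$, which
lies in $\inst{B}$ iff $\exists\vec{y}.\ \varphi\alpha$ holds. By
Theorem~\ref{thm:original}, $A \Rs_a B$ iff the sentence is true.

(2) The last reduction, with $\xR = \{\m{k}(z) \to z\}$ and $n = 1$, gives the
lower bounds. Each label increases the depth of the term in a run by at most the
depth of a right-hand side. Hence the traces of length at most $n$ that have a run
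are of polynomial size. There are at most exponentially many candidates, and~(1)
applies to each. For linear integer arithmetic, a negative answer is verified in
nondeterministic exponential time by refuting the candidates one after another.
\end{proof}

\section{Limits of Syntactic Matching and Stepwise Rewriting}
\label{sec:limits}

Definition~\ref{def:step} departs from~\cite{TSNA25} in its matching and in its
use of whole traces. This section shows what is lost without either change. We
first determine the exact scope of commutation for syntactic steps. As
in~\cite[Theorem~8.7]{TSNA25}, the two steps may take place at different
positions.

\begin{theorem}[Exact Scope of Syntactic Commutation]
\label{thm:boundary}
Let $\rho\colon \CRu{Z}{\ell}{r}{\pi}$ be a rule with $\pi$ satisfiable. Then
${\sim}\cdot{\Rsyn_\rho} \subseteq {\Rsyn_\rho}\cdot{\sim}$ iff $\rho$ is
value-blind.
\end{theorem}

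\begin{proof}
Sufficiency follows from Lemma~\ref{lem:conservative} and
Theorem~\ref{thm:commutation}. Suppose that $\rho$ is not value-blind, and let
$\alpha$ be a $Z$-assignment satisfying $\pi$. We choose a substitution $\theta$
as follows.

If $\ell$ contains a value, put $\theta = \alpha$. Otherwise, some variable $x$
occurs at least twice in $\ell$ and has a sort that is not value-free. If
$x \in Z$, put $u = \alpha(x)$ and $\theta = \alpha$. If $x \notin Z$, take a term
of the sort of $x$ that contains a value. Keep the path to one occurrence of a
value, and replace the subterms branching off this path by distinct fresh
variables. Call the result $u$, and put $\theta = \alpha \cup \{x \mapsto u\}$.

The term $A = \ct{\varnothing}{\ell\theta}{\m{true}}$ has a syntactic step at the
root, by a renamed copy of $\rho$. Let $t$ result from $\ell\theta$ by replacing
its occurrences $v_1,\dots,v_m$ of values by distinct fresh variables
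$y_1,\dots,y_m$, which form the set $Y$. Then
$B = \ct{Y}{t}{\bigwedge_j (y_j = v_j)}$ is equivalent to $A$. We show that no
subterm of $t$ is a substitution instance of $\ell$, so that $B$ has no syntactic
step by $\rho$. This is clear if $\ell$ contains a value, since $t$ contains none.

In the other case, assume $t|_q = \ell\gamma$. Let $O$ be the set of positions of
$x$ in $\ell$. Then $|O| \ge 2$ and $\Pos(t) = \Pos(\ell) \cup O\cdot\Pos(u)$. The
term $\gamma(x)$ occurs at two parallel positions of $t$, so it contains no
variable of $Y$. Each copy of $u$ in $t$ does contain one, and therefore
$q \neq \varepsilon$.

Let $o$ be the longest prefix of the infinite word $qqq\cdots$ that belongs to
$\Pos(\ell)$. The word $qo$ is a longer prefix and belongs to $\Pos(t)$. Thus
$qo = o'd$ with $o' \in O$ and $d \in \Pos(u)$. Any leaf position of $\ell$ that is
a prefix of $qqq\cdots$ equals $o$. Hence $o' = o$, and
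$\gamma(x) = t|_{qo} = t|_{od}$. This is a subterm of a copy of $u$ with no
variable of $Y$, so it is one of the fresh variables of $u$. Its positions in $t$
are exactly those in $Od$. It follows that $qO \subseteq Od$, and by induction
$q^k O \subseteq O d^k$ for all $k$.

Choose $k$ such that $q^k$ is at least as long as every member of $O$. If
$q^k o_1 = o_2 d^k$ with $o_1,o_2 \in O$, then $o_2$ is a prefix of $q^k$, and so
$o_2 = o$. Thus $q^k O$ has only one element, contradicting $|O| \ge 2$.
\end{proof}

For left-linear systems, commutation is recovered in~\cite{TSNA25} by transforming
the rules. No such finite transformation exists in general.

\begin{theorem}[No Finite Rule Transformation]
\label{thm:no-transformation}
Let $\rho$ be the rule $\m{f}(x,x) \to \m{c}$ of Example~\ref{ex:lists}. Let $\xR$
be a finite set of rules, possibly over a larger signature, such that a ground
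term built from integer values, $\m{nil}$, $\m{cons}$ and $\m{f}$ is reducible by
$\xR$ iff it is reducible by $\rho$. Then
${\sim}\cdot{\Rsyn_\xR} \not\subseteq {\Rsyn_\xR}\cdot{\sim}$.
\end{theorem}

\begin{proof}
Let $n$ exceed the length of every position in a left-hand side of $\xR$, and let
$u$ be the list of $n$ zeros. The term $\m{f}(u,u)$ is reducible by $\xR$, so
$A = \ct{\varnothing}{\m{f}(u,u)}{\m{true}}$ has a syntactic step. Form
$B \sim A$, with term $t$, by replacing the $2n$ zeros by distinct logical
variables constrained to equal $0$.

Assume that $B$ has a syntactic step, with rule $\CRu{Z}{\ell}{r}{\pi}$, position
$p$ and substitution $\gamma$. By Lemma~\ref{lem:conservative} and
Theorem~\ref{thm:exact}, this rule rewrites $\m{f}(u,u)$ at $p$. The proper
subterms of $\m{f}(u,u)$ are irreducible. So $p = \varepsilon$ and
$\m{f}(u,u) = \ell\eta$ with $\eta \vDash_Z \pi$.

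Let $y$ be the last entry of the first list in $t = \ell\gamma$. By the choice of
$n$, it is a proper subterm of $\gamma(z)$ for some $z \in \Var(\ell)$. Then
$z \notin Z$, and $z$ occurs only once in $\ell$ because $y$ occurs only once in
$t$. Changing the corresponding zero in $\eta(z)$ to $1$ therefore gives an
$\xR$-redex $\m{f}(u',u)$ with $u' \neq u$. This term is not reducible by $\rho$, a
contradiction.
\end{proof}

Finally, one might hope to handle Example~\ref{ex:choice} by splitting a most
general reduct into finitely many cases and continuing from each. This fails,
although the rules are left-linear and left-value-free. Below, a ground term $u$
is identified with $\ct{\varnothing}{u}{\m{true}}$.

\begin{theorem}[No Finitely Branching Strategy]
\label{thm:no-strategy}
Let $\xR = \{\rho_1,\rho_2,\rho_3\}$ be as in Example~\ref{ex:choice}. Let
${\rightsquigarrow} \subseteq {\Rs_\xR^{+}}$ be a relation under which $\m{a}$ has
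only finitely many successors up to equivalence. Then
${\Rs_\xR^{+}} \not\subseteq {\rightsquigarrow^*}\cdot{\sqsupseteq}$.
\end{theorem}

\begin{proof}
Choosing $y = k$ in the first step gives $\m{a} \Rs_\xR^{+} \m{s}^k(\m{b})$ for
every $k \ge 0$. Suppose that
$\m{a} \rightsquigarrow^* C \sqsupseteq \m{s}^k(\m{b})$. The sequence is nonempty,
so it has the form $\m{a} \rightsquigarrow B \rightsquigarrow^* C$. By
Theorem~\ref{thm:original}, all instances of $C$ are reducts of $\m{a}$ and hence
ground. So $C$ has only logical variables, and its instances share one skeleton.
Since $\m{s}^k(\m{b})$ contains no value, $\inst{C} = \{\m{s}^k(\m{b})\}$. By the
same theorem, every instance of $B$ rewrites to $\m{s}^k(\m{b})$.

The set $\inst{B}$ is nonempty and consists of terms $\m{s}^i(\m{g}(j))$ and
$\m{s}^i(\m{b})$, where $j$ is an integer. Such a term has at most one reduct in
one step, which is again of this form, and so it has at most one normal form. Thus
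$\inst{B}$ determines $k$, and only finitely many $k$ can occur.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is~\cite{TSNA25}, whose steps and commutation theorem we extend.
Its companion~\cite{TSNA25b} characterizes equivalence by separating values and
logical variables from the rest of a term. Skeletons express the same separation,
and the substitution $\mu$ in the proof of Theorem~\ref{thm:original} is a version
of the representative substitution of~\cite{TSNA25b}, applied to the constraint
of a whole trace. Aoto, Nishida and Sch\"opf~\cite{ANS26} introduce partial steps
and characterize both partial and most general steps through sets of instances,
for left-linear rules. Theorem~\ref{thm:exact} carries this kind of
characterization to arbitrary rules and traces. Soundness of constrained rewriting
for instances, which underlies (1)$\Rightarrow$(2) in
Theorem~\ref{thm:original}, goes back to~\cite{KN13,FKN17,WM18}. The contribution
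of that theorem is the converse, in the strong form~(4). Its condition~(2) is the
Egli--Milner lifting of $\to_w$, familiar from powerdomains~\cite{P76}.

Nishida, Nishie and Kojima~\cite{NNK26} move repeated logical variables of a rule
into its constraint. They also keep extra variables existentially quantified
under the constraint of an equation, an idea shared by
condition~\eqref{eq:total} and Corollary~\ref{cor:trivial}. Their Theorem~3.2
states that an equivalence preceding a base step can be deferred for
left-value-free rules that are left-linear in the variables of theory sorts. As
stated in the arXiv version, it needs a further hypothesis: the rule of
Example~\ref{ex:lists} meets its assumptions, yet matches the second term there
only after an equivalence transformation has changed the term. We do not use that
result.

Matching that returns a constraint is an established idea. It appears in rewriting
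modulo SMT~\cite{RMM17} and in unification modulo builtins~\cite{CAL18}. As
reported in~\cite{TSNA25}, the tool Crisys matches a value with a variable when
the constraint implies their equality. Collecting constraints along a path is the
basis of symbolic execution~\cite{K76}, and results in the style of
Lemma~\ref{lem:lifting} are known for symbolic successors~\cite{RMM17,CL18}. Those
successors may discard instances of the initial term, which the original relation
on constrained terms does not allow.

\section{Conclusion}
\label{sec:conclusion}

With matching modulo the constraint, most general rewriting commutes with
equivalence for all rules, which answers the question on non-left-linear rules
in~\cite{TSNA25}. Taken along traces, it also gives the greatest results of the
original relation. Every nonempty sequence of that relation needs only one
equivalence transformation at each end, and a given trace between given terms can
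be checked by one $\forall\exists$ sentence. For syntactic matching and rules with
satisfiable constraints, value-blindness is the exact condition for commutation.

Our arguments use the fact that a pre-match is unique. Rewriting modulo axioms
such as associativity and commutativity lacks this property and is not covered
here.

\begin{thebibliography}{99}

\bibitem{ANS26}
T.~Aoto, N.~Nishida and J.~Sch\"opf.
Partial rewriting and value interpretation of logically constrained terms (full
version). arXiv:2601.22191, 2026.

\bibitem{BN98}
F.~Baader and T.~Nipkow.
\emph{Term Rewriting and All That}. Cambridge University Press, 1998.

\bibitem{CAL18}
\c{S}.~Ciob\^ac\u{a}, A.~Arusoaie and D.~Lucanu.
Unification modulo builtins. In \emph{Proc.\ WoLLIC}, 2018.

\bibitem{CL18}
\c{S}.~Ciob\^ac\u{a} and D.~Lucanu.
A coinductive approach to proving reachability properties in logically constrained
term rewriting systems. In \emph{Proc.\ IJCAR}, 2018. arXiv:1804.08308.

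\bibitem{FKN17}
C.~Fuhs, C.~Kop and N.~Nishida.
Verifying procedural programs via constrained rewriting induction.
\emph{ACM Transactions on Computational Logic} 18(2):14:1--14:50, 2017.

\bibitem{H14}
C.~Haase.
Subclasses of Presburger arithmetic and the weak EXP hierarchy.
In \emph{Proc.\ CSL-LICS}, 2014. arXiv:1401.5266.

\bibitem{K76}
J.~C.~King.
Symbolic execution and program testing.
\emph{Communications of the ACM} 19(7):385--394, 1976.

\bibitem{KN13}
C.~Kop and N.~Nishida.
Term rewriting with logical constraints.
In \emph{Proc.\ FroCoS}, LNCS 8152, pages 343--358, 2013.

\bibitem{NNK26}
N.~Nishida, K.~Nishie and M.~Kojima.
Rewriting induction for existentially quantified equations in logically
constrained rewriting (full version). arXiv:2602.14636, 2026.

\bibitem{P76}
G.~D.~Plotkin.
A powerdomain construction.
\emph{SIAM Journal on Computing} 5(3):452--487, 1976.

\bibitem{RMM17}
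C.~Rocha, J.~Meseguer and C.~Mu\~noz.
Rewriting modulo SMT and open system analysis.
\emph{Journal of Logical and Algebraic Methods in Programming} 86(1):269--297,
2017.

\bibitem{SM23}
J.~Sch\"opf and A.~Middeldorp.
Confluence criteria for logically constrained rewrite systems.
In \emph{Proc.\ CADE}, LNAI 14132, pages 474--490, 2023.

\bibitem{SMM24}
J.~Sch\"opf, F.~Mitterwallner and A.~Middeldorp.
Confluence of logically constrained rewrite systems revisited.
In \emph{Proc.\ IJCAR}, LNAI 14740, pages 298--316, 2024.

\bibitem{TSNA25b}
K.~Takahata, J.~Sch\"opf, N.~Nishida and T.~Aoto.
Characterizing equivalence of logically constrained terms via existentially
constrained terms (full version). arXiv:2505.21986, 2025.

\bibitem{TSNA25}
K.~Takahata, J.~Sch\"opf, N.~Nishida and T.~Aoto.
Recovering commutation of logically constrained rewriting and equivalence
transformations. In \emph{Proc.\ PPDP}, 2025. Full version: arXiv:2507.09326.

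\bibitem{WM18}
S.~Winkler and A.~Middeldorp.
Completion for logically constrained rewriting.
In \emph{Proc.\ FSCD}, LIPIcs 108, pages 30:1--30:18, 2018.

\end{thebibliography}

\end{document}
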